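# The Approximability of Kullback-Leibler k-Diameter Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how well the *Kullback-Leibler k-diameter problem* can be approximated in each fixed dimension $d$. The task is to split $n$ non-negative vectors in $\mathbb{R}^d$, or $n$ probability distributions on $d+1$ symbols, into $k$ clusters such that the largest divergence inside a cluster is minimal. Ackermann, Blömer, and Scholz (ECCC '11) solved the problem for $d=1$ and showed that factors below 3.87 are $\mathcal{NP}$-hard for $d\ge2$. We prove that (a) for $d\le 3$ there is a constant factor approximation, and (b) for $d\ge4$ the best factor achievable in polynomial time is $\Theta\big((\log^* n)^{2d-4}\big)$, unless $\mathcal P=\mathcal{NP}$. In particular, a constant factor is possible for distributions on four symbols but not on five. Our algorithms do not require the coordinates to be bounded away from zero. The lower bound winds a planar vertex cover instance through a grid of side $\Theta(\log^* n)$ that lies next to the boundary of the domain.

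## 1 Introduction

In $k$-diameter clustering, a data set is divided into $k$ groups, and the division is judged by the most dissimilar pair of points that share a group. In a metric space this objective can be approximated within a factor of 2 [11, 12]. Hence, for the squared Euclidean distance the best possible factor lies between 3.87 [8] and 4.

Ackermann, Blömer, and Scholz [3] extended the lower bound of 3.87 to every smooth Bregman divergence whose domain is not contained in a line. They place a Euclidean instance in a region so small that the divergence is almost a squared norm there. Such instances can be approximated within a factor close to 4, so this method cannot detect any hardness that is specific to the divergence. We ask whether there is any: *in fixed dimension, is $k$-diameter clustering substantially harder for the Kullback-Leibler divergence than for the squared Euclidean distance, and if so, by how much?* Table 1 gives the answer.

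| dimension | previous lower bound | previous upper bound | this paper |
|---|---|---|---|
| $d=1$ | | exact [3] | |
| $d=2,3$ | 3.87 [3] | $\mathcal O(\log\frac1\beta)$ | $\Theta(1)$ |
| $d\ge4$ | 3.87 [3] | $\mathcal O(\log\frac1\beta)$ | $\Theta\big((\log^*n)^{2d-4}\big)$ |

Table 1: Polynomial time approximation factors, assuming $\mathcal P\ne\mathcal{NP}$. Here $\beta$ is the smallest probability in the input (see Section 1.3).

### 1.1 The k-diameter problem

Let $\mathrm D$ be a dissimilarity measure on a domain $\mathbb X$. An instance consists of a set $P\subseteq\mathbb X$ of $n$ points and an integer $k$ with $2\le k<n$. We seek a partition $\mathfrak P$ of $P$ into at most $k$ sets that minimizes
$$\operatorname{diam}_{\mathrm D}(\mathfrak P)=\max_{S\in\mathfrak P}\ \max_{p,q\in S}\mathrm D(p,q).$$
Coordinates are rational numbers written in binary, and running times refer to the bit length of the input. The dimension $d$ is fixed, and all hidden constants may depend on it.

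### 1.2 Kullback-Leibler clustering

The Kullback-Leibler divergence of $p,q\in\mathbb R^m_{\ge0}$ is
$$\mathrm D_{\mathrm{KL}}(p,q)=\sum_{i=1}^m\Big(p_i\ln\frac{p_i}{q_i}-p_i+q_i\Big).$$
By the problem *in dimension $d$* we mean either of two problems. In the first, the domain is the orthant $\mathbb R^d_{\ge0}$ and $m=d$. In the second, it is the simplex of probability distributions on $m=d+1$ symbols. All our results hold for both.

It suffices to consider positive coordinates. Indeed, points with different supports cannot share a cluster of finite diameter. So we may treat the at most $2^m$ support classes separately and try all ways of dividing $k$ among them. Within a class we replace the zeros by ones and, on the simplex, normalize again. This multiplies all divergences in the class by the same factor.

We write $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$ for the tower function, and $\log^*x=\min\{j\mid\tau_j\ge x\}$.

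### 1.3 Related work

The metric 2-approximations are due to Gonzalez [11] and to Hochbaum and Shmoys [12]. Feder and Greene [8] proved hardness in the plane by drawing a planar vertex cover instance with long subdivided edges, and our reduction starts in the same way. For constant $k$ and unbounded dimension, see Fleischmann et al. [9].

Chaudhuri and McGregor [6] compared the Kullback-Leibler divergence with the Hellinger distance and obtained $\mathcal O(\log n)$-approximations for center-based objectives. Their guarantee uses the freedom to choose the centers, which the diameter objective does not offer. If all probabilities are at least $\beta$, the divergence agrees with the squared Hellinger distance up to a factor $\mathcal O(\log\frac1\beta)$, so the metric algorithms achieve this factor. We know of no better earlier bound. Bhattacharya, Kar, and Pal [5] showed that, on a sufficiently large fixed alphabet, every embedding into a metric has distortion $\Omega(\log\frac1\beta/\log\log\frac1\beta)$. Their witness is a triple of points with coordinates of order $1$, $\epsilon$, and $e^{-\Theta(1/\epsilon)}$. The tower in Lemma 5 iterates this example. Coordinate-wise coverings for Bregman divergences on bounded domains were used by Abdullah, Moeller, and Venkatasubramanian [1].

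A threshold of $\Theta(\log^*n)$ is known for the asymmetric $k$-center problem [13, 4, 7], where it comes from iterated set cover. The lower bound of [7] assumes $\mathcal{NP}\not\subseteq\mathrm{DTIME}(n^{\log\log n})$. Our objective is symmetric, the iterated logarithm has a geometric origin, and the reduction does not use the PCP theorem.

Our algorithms use the threshold technique of [12] and a deletion rule modeled on the crown reductions of parameterized complexity (see [2]).

### 1.4 Our contribution

We first show that no constant factor is possible from dimension four on.

**Theorem 1.** *For every $d\ge4$ there is a constant $c>0$ with the following property. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm approximates the Kullback-Leibler $k$-diameter problem in dimension $d$ within a factor of $c\,(\log^*n)^{2d-4}$ for all sufficiently large $n$.*

The hard instances use only numbers of $\mathcal O(\log n)$ bits. Since $k<n$, the next theorem shows that the bound is tight, including its exponent.

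**Theorem 2.** *For every $d\ge2$, the Kullback-Leibler $k$-diameter problem in dimension $d$ has a deterministic polynomial time $\mathcal O\big((\log^*k)^{2d-4}\big)$-approximation algorithm.*

For $d=2$ this factor is constant. For $d=3$ the formula suggests $(\log^*n)^2$, but this dimension is an exception.

**Theorem 3.** *The Kullback-Leibler $k$-diameter problem in dimension 3 has a deterministic polynomial time constant factor approximation algorithm.*

The exponent has the following explanation. Scale the instance so that the optimal diameter is 1. A large coordinate behaves like a Euclidean one: $\ell$ unit steps add up to a divergence of about $\ell^2$. A small coordinate is rigid: two unit steps can add up to an enormous divergence, but there is room for only about $h=\log^*n$ steps. Two large coordinates suffice to draw a planar graph. In the remaining $d-2$ coordinates, an edge of the drawing can take about $h^{d-2}$ steps before it must come close to an earlier position. This gives a gap of $(h^{d-2})^2$. With a single small coordinate, a long edge has to turn around, and we show that every turn allows the instance to be simplified.

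### 1.5 Organization

Section 2 describes the geometry of a single coordinate. Theorem 1 is proven in Section 3, and Theorems 2 and 3 in Section 4. Section 5 lists open problems.

## 2 Geometry of the Kullback-Leibler divergence

We replace $\mathrm D_{\mathrm{KL}}$ by an equivalent symmetric measure that takes rational values. Let $\operatorname{lg}:[1,\infty)\to[0,\infty)$ be the piecewise linear function with breakpoints $\operatorname{lg}(2^j)=j$. For $x\ge y>0$ and $p,q\in\mathbb R^m_{>0}$ define
$$\sigma(x,y)=\sigma(y,x)=(x-y)\operatorname{lg}\frac xy,\qquad \rho(p,q)=\max_i\sigma(p_i,q_i).$$
Both functions are homogeneous of degree one. We call $\sigma(x,y)$ the *width* of the interval $[y,x]$. The width is continuous and grows strictly when the interval grows.

**Lemma 4.** *For all $p,q\in\mathbb R^m_{>0}$ we have*
$$\tfrac13\,\rho(p,q)\le\max\{\mathrm D_{\mathrm{KL}}(p,q),\mathrm D_{\mathrm{KL}}(q,p)\}\le m\,\rho(p,q).$$

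*Proof.* For $2^j\le t\le2^{j+1}$ we have $\operatorname{lg}t=j+t/2^j-1\ge\ln t$. By concavity of the logarithm, $\operatorname{lg}t\le\log_2t\le\frac32\ln t$. The claim now follows from
$$\mathrm D_{\mathrm{KL}}(p,q)+\mathrm D_{\mathrm{KL}}(q,p)=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i}.\qquad\square$$

The next lemma describes the large and the small coordinates.

**Lemma 5.**

1. *For $a>0$ and $b\ge0$ we have $4b^2\le\sigma\big(a^2,(a+b)^2\big)\le b^2(2+b/a)^2$.*
2. *For $j\ge0$ we have $\sigma(1/\tau_j,1/\tau_{j+1})\le1$. For $j\ge3$ we have $\sigma(1/\tau_j,1/\tau_{j+2})\ge\tau_j$.*

*Proof.* Let $x=(a+b)^2$ and $y=a^2$, so that $x-y=b(2a+b)$. From $\ln t\ge2\frac{t-1}{t+1}$ for $t\ge1$ we get $\operatorname{lg}\frac xy\ge2\ln\frac{a+b}a\ge\frac{4b}{2a+b}$. From $\operatorname{lg}t\le t-1$ we get $\sigma(x,y)\le(x-y)^2/y$. This proves the first part.

The first width in the second part is at most $(\log_2\tau_{j+1})/\tau_j=1$. The second is at least
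$$\frac{\tau_{j+1}-\tau_{j-1}}{2\tau_j}\ge\frac{2^{\tau_j}}{4\tau_j}\ge\tau_j,$$
because $\tau_j\ge16$. □

## 3 Hardness in dimension at least four

Throughout this section let $r=d-2\ge2$. The *king's graph* on $\mathbb Z^r$ joins two points if their $\ell_\infty$-distance is 1.

### 3.1 A template of four long paths

**Lemma 6.** *Let $H$ be sufficiently large and let $\ell=\lfloor H/13\rfloor^r$. The king's graph on $\{0,\dots,H\}^r$ contains two cliques $\{a_1,\dots,a_4\}$ and $\{b_1,\dots,b_4\}$, and for each $i$ two induced paths $T_i^0,T_i^1$ from $a_i$ to $b_i$, with the following properties.*

1. *$T_i^0$ has more than $\ell$ vertices, and $T_i^1$ has exactly one vertex more than $T_i^0$.*
2. *For $i\ne j$, the sets $T_i^0\cup T_i^1$ and $T_j^0\cup T_j^1$ are disjoint, and the only edges between them are $a_ia_j$ and $b_ib_j$.*

*The paths can be computed in time polynomial in $H$.*

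*Proof.* Let $w=\lfloor H/13\rfloor$ and $W=2w+3$. Coordinates that we do not mention are zero. We use three kinds of pieces.

*Connectors.* The first connector starts at $a_1=(1,1)$, runs diagonally to $(W,W)$, and then horizontally to $(2W,W)$. The second starts at $a_2=(0,1)$ and continues through the points $(t-3,t)$ for $2\le t\le2W+3$. The other two are their images under $x_2\mapsto1-x_2$. Each connector is induced, since one of its coordinates changes monotonically by one in every step.

On the first connector $x_2-x_1\le0$, while on the second $x_2-x_1=3$ except at $a_2$. Hence $a_1a_2$ is the only edge between them. Both satisfy $x_2\ge2$ except at their first vertices. So all edges between different connectors lie in the clique $\{a_1,\dots,a_4\}$. The connectors end at points $(2W,y_i)$ whose heights $y_i$ differ pairwise by at least $W$.

*Snake.* Take a path of axis-parallel unit steps that starts at the origin, traverses all of $\{1,\dots,w\}\times\{0,\dots,w-1\}^{r-1}$ slice by slice, and ends with a step into the hyperplane $x_1=w+1$. Scale it by 2 and insert the midpoint of every step. Comparing parities of coordinates shows the following. Two scaled vertices are never adjacent in the king's graph. A scaled vertex is adjacent only to the midpoints of its own steps. Two midpoints are adjacent exactly if their steps are perpendicular and share an endpoint. Therefore, deleting the scaled vertices at which the path turns leaves an induced path. It has more than $w^r=\ell$ vertices, and its coordinates $x_2,\dots,x_r$ lie in $[0,2w-2]$.

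*Parity piece.* This is either the straight path from $(0,0)$ to $(5,0)$, or the induced path
$$(0,0),(1,1),(1,2),(2,3),(3,2),(4,1),(5,0),$$
which has one more vertex.

To form $T_i^0$ and $T_i^1$, concatenate the $i$-th connector, a translate of the snake, and a translate of one of the parity pieces. Continue with the mirror images of the snake and the connector, reflected in the hyperplane $x_1=\text{const}$ through the middle of the parity piece.

Consecutive pieces lie on opposite sides of a hyperplane $x_1=\text{const}$ and meet it only in their common vertex. Thus the concatenation is induced. Between its two connectors, path $i$ satisfies $y_i\le x_2\le y_i+W-2$, so no further edges between different paths arise. Finally, the construction has extent at most $12w+23\le H$ in every direction, and we translate it into $\{0,\dots,H\}^r$. □

### 3.2 Construction of a reduction function

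We use three known facts.

* Deciding whether a planar graph of maximum degree 3 has a vertex cover of a given size is $\mathcal{NP}$-complete [10].
* For such a graph, a subdivision that is a subgraph of a square grid of polynomial size can be computed in polynomial time [16, 15].
* Inserting two new vertices into an edge increases the vertex cover number $\operatorname{vc}$ by exactly one [14].

Let $G_0=(V_0,E_0)$ be such a graph with $\nu$ vertices, none of them isolated. We may assume that $\nu$ exceeds any given constant. Let $H=\lfloor(\log^*\nu-1)/2\rfloor$, so that $\tau_{2H}\le\nu$, and let $\ell$ be as in Lemma 6. Let $F$ be a subdivision of $G_0$ in the grid $\mathbb Z_{\ge1}^2$, with polynomially bounded coordinates.

Orient every edge of $F$ from its endpoint with even coordinate sum to its endpoint with odd coordinate sum, and color it by its direction. This uses four colors, and edges with a common endpoint get different colors. To an edge $e$ of color $i$ we assign a path $T_e\in\{T_i^0,T_i^1\}$. We make these choices such that, along every edge of $G_0$, the vertex numbers $|T_e|$ have an odd sum.

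Let $G_1$ arise from $F$ by replacing each edge $e$ by a path with $|T_e|$ edges. Let $\Gamma$ be the line graph of $G_1$, and let $n$ be its number of vertices. As $G_1$ has no triangles, the cliques of $\Gamma$ are stars of $G_1$. So the least number of cliques covering the vertices of $\Gamma$ is
$$\operatorname{vc}(G_1)=\operatorname{vc}(G_0)+\tfrac12(n-|E_0|).\tag{1}$$

The graph $\Gamma$ consists of one copy of $T_e$ for each oriented edge $e=(u,v)$ of $F$, with its $a$-end at $u$ and its $b$-end at $v$. The ends located at the same vertex of $F$ form a clique. If $x$ is the $j$-th vertex of this copy, counted from $0$, let $\eta(x)\in\{0,\dots,H\}^r$ be the corresponding point of $T_e$, and put
$$\xi(x)=u+\frac j{|T_e|-1}(v-u),\qquad z(x)=\lfloor\ell\,\xi(x)\rfloor\in\mathbb Z_{\ge1}^2 .$$

**Lemma 7.** *Let $x\ne y$ be vertices of $\Gamma$.*

1. *If $x$ and $y$ are adjacent, then $\|z(x)-z(y)\|_\infty\le1$ and $\|\eta(x)-\eta(y)\|_\infty\le1$.*
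2. *Otherwise, $\|z(x)-z(y)\|_\infty\ge\ell$ or $\|\eta(x)-\eta(y)\|_\infty\ge2$.*

*Proof.* For consecutive vertices of one copy, the first claim holds because $|T_e|-1\ge\ell$. Two ends at the same vertex of $F$ have the same $\xi$, and $\eta$ maps them into one of the two cliques of Lemma 6.

Now let $x$ and $y$ be non-adjacent, and let them belong to the edges $e$ and $f$ of $F$. Note that $\|\xi(x)-\xi(y)\|_\infty\ge1$ implies $\|z(x)-z(y)\|_\infty\ge\ell$. This settles the case that $e$ and $f$ have no common endpoint. If $e=f$, the claim holds since $T_e$ is induced. Otherwise $e$ and $f$ have different colors. By Lemma 6 we then have $\|\eta(x)-\eta(y)\|_\infty\ge2$, unless both $x$ and $y$ are ends of their copies. In that case $\xi(x)$ and $\xi(y)$ are grid points, and they are distinct because $x$ and $y$ are not adjacent. □

### 3.3 Proof of non-approximability

*Proof of Theorem 1.* Map each vertex $x$ of $\Gamma$ to
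$$g(x)=\Big(z_1(x)^2,\ z_2(x)^2,\ \frac1{\tau_{H+\eta_1(x)}},\ \dots,\ \frac1{\tau_{H+\eta_r(x)}}\Big)\in\mathbb R_{>0}^d .$$
All numerators and denominators are polynomially bounded in $\nu$. By Lemmas 5 and 7, adjacent vertices satisfy $\rho(g(x),g(y))\le9$. Distinct non-adjacent vertices satisfy
$$\rho(g(x),g(y))\ge\min\{4\ell^2,\tau_H\}=4\ell^2,$$
as $H$ is large.

Let $P$ be the image of $g$. Given $k_0<|E_0|$, let $k=k_0+\frac12(n-|E_0|)$. If $\operatorname{vc}(G_0)\le k_0$, then by (1) and Lemma 4 the optimal $k$-diameter of $P$ is at most $9m$. Otherwise, every partition into $k$ sets places two non-adjacent vertices together, and the optimum is at least $4\ell^2/3$. Since $\nu/2\le n\le\nu^{\mathcal O(1)}$, the ratio of these bounds is
$$\frac{4\ell^2}{27m}=\Omega(H^{2r})=\Omega\big((\log^*n)^{2d-4}\big).$$

For the simplex, let $S$ be the largest coordinate sum in $P$, rounded up. Append to each $p\in P$ the coordinate $S^2+S-\sum_ip_i$. The new coordinates lie in $[S^2,S^2+S]$, an interval of width at most 1, so both bounds on $\rho$ persist. Dividing by $S^2+S$ yields probability distributions and preserves the ratio. □

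## 4 Polynomial time approximation algorithms

Call a set an *$\alpha$-cluster* if $\rho(p,q)\le\alpha$ for all its points $p,q$. Let $G$ be the graph on $P$ in which distinct points $p,q$ are adjacent if $\rho(p,q)\le1$. For $Q\subseteq P$, let $\kappa(Q)$ be the least number of cliques of $G$ that cover $Q$. We will solve the following task.

> **Threshold task.** If $\kappa(P)\le k$, find a cover of $P$ by at most $k$ many $\alpha$-clusters.

This suffices. The optimal $\rho$-diameter is one of the at most $n^2$ positive rational numbers $\rho(p,q)$. For each of them, we divide the instance by this number and run the threshold algorithm. We return the partition whose $\rho$-diameter in the original instance is least. By Lemma 4 it is a $3m\alpha$-approximation. In the case of the simplex, all points of a scaled instance still have the same coordinate sum.

Let $B$ be the bit length of the scaled instance, increased to a large constant if necessary, and let $h=\log^*B+1$. All coordinates are at least $2^{-B}\ge1/\tau_h$. We use the metric
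$$\operatorname{dist}(p,q)=\max_i\big|\sqrt{p_i}-\sqrt{q_i}\big|.$$
By Lemma 5, adjacent points satisfy $\operatorname{dist}(p,q)\le\frac12$. The *cube of side $L$* with corner $a\in\mathbb R^m_{\ge0}$ is the set of points $p$ with $a_i\le\sqrt{p_i}\le a_i+L$ for all $i$.

**Lemma 8.** *Let $C$ be a cube of side $L\ge1$ with corner $a$.*

1. *We have $\kappa(P\cap C)=\mathcal O((L+h)^m)$.*
2. *Suppose that $4L^2\le\tau_h$, and that $a_i\ge L$ for all but at most $d-2$ indices $i$. Then $P\cap C$ can be split in polynomial time into at most $(h+1)^{d-2}$ many $9L^2$-clusters.*

*Proof.* We cover each coordinate by intervals and take products. By Lemma 5, the range $[1/\tau_h,1]$ is covered by $h$ intervals of width at most 1. The intervals $[t^2,(t+\frac13)^2]$ with $t\ge1$ also have width at most 1. This gives the first claim.

If $a_i\ge L$, the whole range of coordinate $i$ has width at most $9L^2$. Otherwise, its values lie in $[1/\tau_h,4L^2]$. Since $\tau_{h+1}\ge\tau_h^2\ge4L^2\tau_h$, they are covered by the intervals $[4L^2/\tau_{j+1},4L^2/\tau_j]$ for $0\le j\le h$, each of width at most $4L^2$. A greedy scan of the sorted values finds a cover with no more intervals than this. □

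### 4.1 Narrow instances

The *standard intervals* are

* $[j^2,(j+2)^2]$ for integers $j\ge1$, and
* $[b\,2^{-1-4/b},\,b]$ for powers of two $b$ with $1/B\le b\le4$.

A *standard box* is a product of $m$ standard intervals.

**Lemma 9.** *Every standard box is a 64-cluster, and every clique of $G$ lies in a standard box. A cube of side $L\ge1$ meets $\mathcal O((L+\log B)^m)$ standard boxes.*

*Proof.* Intervals of the first kind have width at most 64 by Lemma 5. Those of the second kind have width at most $b(1+4/b)\le8$. There are $\mathcal O(\log B)$ intervals of the second kind, which gives the count.

Let $y$ and $x$ be the least and the largest value of some coordinate on a clique. Then $\sigma(x,y)\le1$ and $\sqrt x\le\sqrt y+\frac12$. If $y\ge1$, take $j=\lfloor\sqrt y\rfloor$. Otherwise $x<4$, and we let $b$ be the least power of two with $b\ge\max\{x,1/B\}$. If $b<2/B$, the interval for $b$ reaches below $2^{-B}\le y$. If not, then $x>b/2$. Now either $y\ge x/2>b/4$, or $\frac x2\operatorname{lg}\frac xy\le1$. In the latter case $\operatorname{lg}\frac xy$ is at most the integer $4/b$, so $y\ge x\,2^{-4/b}$. In both cases $y\ge b\,2^{-1-4/b}$. □

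Call $Q\subseteq P$ *$L$-narrow* if each connected component of $G[Q]$ satisfies one of the following conditions.

(i) It lies in a cube of side $L$.

(ii) Each of its points $p$ has at least $d-1$ coordinates with $\sqrt{p_i}\le L$.

**Lemma 10.** *Let $L=h^{\mathcal O(1)}$ be a positive integer. Given an $L$-narrow set $Q$, we can cover $Q$ by at most $\kappa(Q)$ standard boxes in polynomial time.*

*Proof.* We may assume that $G[Q]$ is connected. We split $Q$ into layers $Q_j$ such that edges join only equal or consecutive layers, and each layer is covered by $m!$ cubes of side $dL$. If (ii) fails, then (i) holds and a single layer will do.

Under (ii), put $p$ into $Q_j$ if the $d$-th smallest of the numbers $\sqrt{p_i}$ lies in $[j,j+1)$. Order statistics are 1-Lipschitz in the maximum norm, so the condition on edges holds. Consider two points of one layer whose coordinates are sorted by the same permutation, with square roots $u_1\le\dots\le u_m$ and $v_1\le\dots\le v_m$. Then $|u_i-v_i|\le L$ for $i\le d$. If $m=d+1$, the coordinate sums agree, and hence
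$$|u_m-v_m|(u_m+v_m)\le\sum_{i\le d}|u_i-v_i|(u_i+v_i)\le dL\,(u_m+v_m).$$
So one cube of side $dL$ per permutation suffices.

By Lemma 8 there is a bound $w=\mathcal O((L+h)^m)$ with $\kappa(Q_j\cup Q_{j+1})\le w$ for all $j$. In a minimum clique cover of $Q$, assign each clique to the lowest layer that it meets. At most $w$ cliques are assigned to $Q_j$, for otherwise we could replace them by a cover of $Q_j\cup Q_{j+1}$. By Lemma 9 there are therefore families $\mathcal F_j$ of standard boxes with $\sum_j|\mathcal F_j|\le\kappa(Q)$ such that

* $|\mathcal F_j|\le w$, and every box of $\mathcal F_j$ meets $Q_j$;
* $\mathcal F_{j-1}\cup\mathcal F_j$ covers $Q_j$.

The number of families satisfying the first condition for a given $j$ is
$$(L+\log B)^{\mathcal O(w)}=2^{(\log^*B)^{\mathcal O(1)}\log\log B}=B^{o(1)}.$$
The second condition involves only consecutive layers. So dynamic programming over the at most $n$ non-empty layers finds such families of minimum total size. □

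### 4.2 Reduction to a narrow instance

For $I\subseteq Q$, let $N_Q[I]$ consist of $I$ and all its neighbors in $Q$.

**Lemma 11.** *If $I\subseteq Q$ is independent and $N_Q[I]\subseteq S\subseteq Q$, then $\kappa(Q\setminus S)\le\kappa(Q)-|I|$.*

*Proof.* In any cover of $Q$ by cliques of $G[Q]$, at least $|I|$ cliques meet $I$. All of them lie in $S$. □

Thus we may delete $S$ whenever we can cover it by $|I|$ many $\alpha$-clusters.

**Lemma 12.** *Let $R=4^m(h+1)^{d-2}$. In polynomial time we can find a set $S\subseteq P$ such that $P\setminus S$ is $4R$-narrow, together with a cover of $S$ by at most $\kappa(P)-\kappa(P\setminus S)$ many $81R^2$-clusters.*

*Proof.* For $z\in\mathbb Z^m_{\ge0}$, the *tile* $z$ is the set of $p\in P$ with $\lfloor\sqrt{p_i}/R\rfloor=z_i$ for all $i$. It is *outer* if $z_i\ge4$ for all but at most $d-2$ indices. An outer tile is *active* if it contains a point $p$ that is connected in $G$ to a point $q$ with $\operatorname{dist}(p,q)\ge R$. Let $t$ be the number of active tiles.

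For an active tile $z$, let $C_z$ be the cube of side $3R$ with corner $a_i=R\max\{z_i-1,0\}$. Let $S$ be the set of input points in these cubes. As $h$ is large, we have $36R^2\le\tau_h$. So Lemma 8 covers $S$ by at most $t(h+1)^{d-2}$ many $81R^2$-clusters.

Next we find an independent set of at least this size. For an active tile $z$, follow a path from $p$ to $q$. For $j=0,\dots,R-1$, select the first vertex $v$ with $\operatorname{dist}(p,v)\ge j$. It satisfies $\operatorname{dist}(p,v)<j+\frac12$. Hence the $R$ selected vertices are independent. They and their neighbors are within distance $R$ of $p$, and thus lie in $C_z$.

At least $t/4^m$ active tiles have the same index modulo 4. Points in two such tiles are at distance at least $3R$, so the vertices selected for them are at distance at least $R$. Together these vertices form an independent set $I$ with $N_P[I]\subseteq S$ and $|I|\ge tR/4^m=t(h+1)^{d-2}$. Lemma 11 gives the bound on the number of clusters.

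Finally, consider a component of $G[P\setminus S]$. If it contains a point $p$ of an outer tile, that tile is not active. Then the component lies within distance $R$ of $p$, and (i) holds. Otherwise, each of its points has at least $d-1$ coordinates with $\sqrt{p_i}<4R$, and (ii) holds. □

*Proof of Theorem 2.* We solve the threshold task. Suppose first that $k\le\sqrt{\log_2B}$. If $\kappa(P)\le k$, then $P$ lies in $k$ cubes of side 1, so only $\mathcal O(k\log^mB)$ standard boxes meet $P$. We stop if there are more. Otherwise we try all $B^{o(1)}$ families of at most $k$ of them. By Lemma 9 this solves the task with $\alpha=64$.

If $k>\sqrt{\log_2B}$, then $h=\mathcal O(\log^*k)$. Lemmas 12 and 10 cover $P$ by at most $\kappa(P)$ many $\alpha$-clusters, where $\alpha=81R^2=\mathcal O((\log^*k)^{2d-4})$. □

### 4.3 Dimension three

To obtain a constant factor, we must apply Lemma 11 to sets of constant diameter. We first choose a scale on which an interval has width at most 1 exactly if it has length at most 1. This scale is a solution of Abel's functional equation, and it is used only in the analysis.

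**Lemma 13.** *There is an increasing function $\pi:(0,\infty)\to\mathbb R$ such that $\sigma(x,y)\le1$ if and only if $|\pi(x)-\pi(y)|\le1$.*

*Proof.* For $y>0$, let $f(y)$ be the unique $x>y$ with $\sigma(x,y)=1$. For each $x>0$ there is also a unique such $y<x$. So $f$ is an increasing bijection of $(0,\infty)$, and hence continuous. As $f$ has no fixed point, the intervals $[f^j(1),f^{j+1}(1))$ with $j\in\mathbb Z$ partition $(0,\infty)$. Let $\pi$ map $[1,f(1))$ linearly onto $[0,1)$, and extend it by $\pi(f(y))=\pi(y)+1$. For $x\ge y$, both conditions are equivalent to $x\le f(y)$. □

The main step is a statement about arbitrary graphs. A long shortest path of bounded height must turn around, and a set that can be deleted appears near the turn. Let $T=2000$.

**Lemma 14.** *Let each vertex $v$ of a finite graph have a real height $\pi(v)$, such that adjacent vertices differ in height by at most 1. Let $v_0,\dots,v_{2Th}$ be a shortest path whose heights lie in an interval of length $h$. Then there are a subpath $\gamma$ with $2T$ edges and an independent set $I$ such that*

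1. *$1\le|I|\le T+1$, and every vertex of $I$ is within two edges of $\gamma$;*
2. *the heights of the closed neighborhood $N[I]$ can be covered by $|I|$ closed intervals of length 1.*

*Proof.* The difference $\pi(v_{t+2T})-\pi(v_t)$ changes by at most 2 when $t$ increases by one. If its absolute value always exceeded 1, its sign would be constant, and we would get $|\pi(v_{2Th})-\pi(v_0)|>h$. So there is a subpath $\gamma$ with $2T$ edges whose endpoints differ in height by at most 1. Suppose, for a contradiction, that

$(*)$ no independent set with the first property has the second.

*Step 1: Two strands.* Every other vertex of $\gamma$ gives an independent set of size $T+1$. By $(*)$, the heights of $\gamma$ span more than $T-1$. After replacing $\pi$ by $-\pi$ if necessary, the highest vertex of $\gamma$ is therefore more than $(T-2)/2=999$ above both endpoints. Let $s=650$, and shift $\pi$ so that this vertex has height $s+4$.

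On each side of the highest vertex, take a minimal subpath of $\gamma$ that joins a vertex of height at most 0 to a vertex of height at least $s$. Call these subpaths $\gamma_1$ and $\gamma_2$. Their heights lie in $(-1,s+1)$, so both are at least four edges from the highest vertex. As $\gamma$ is a shortest path, they are at least eight edges apart in the graph. Let $A_1$ and $A_2$ be the sets of vertices within two edges of $\gamma_1$ and $\gamma_2$. Each set is connected, they are disjoint, and no edge joins them.

*Step 2: Both strands are almost periodic.* Let $A$ be one of the two sets. Let $l_1$ be its least height, and let $l_{j+1}$ be its least height exceeding $l_j+1$. This defines $l_1<\dots<l_a$ and a partition of $A$ into groups
$$C_j=\{u\in A\mid l_j\le\pi(u)\le l_j+1\}.$$
Edges within $A$ join only equal or consecutive groups. As $A$ is connected, the *defects* $\delta_j=2-(l_{j+1}-l_j)$ are non-negative. From $l_1\le0$ and $l_a\ge s-1$ we get
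$$\sum_{j<a}\delta_j\le2a-s-1.\tag{2}$$

Choose a vertex of height $l_j$ from every group of $A_1$ and of $A_2$. These vertices are independent, and their closed neighborhood has heights in $(-4,s+4)$. If there were $s+8$ or more, any $s+8$ of them would violate $(*)$. So there are at most $s+7$ groups in total. By (2), the defects of $A_1$ and $A_2$ sum to at most 12.

Mark the number $l_j$ whenever $\delta_j>\frac14$, in either set. There are at most 48 marks. Hence one of the 49 disjoint intervals $[y-6,y+6]$ with $y=13,26,\dots,637$ has no mark. For this $y$, choose $p\in\gamma_1$ and $q\in\gamma_2$ with
$$|\pi(p)-y|\le\tfrac12,\qquad|\pi(p)-\pi(q)|\le\tfrac12 .$$

*Step 3: The neighborhoods of $p$ and $q$.* We claim that for $v\in\{p,q\}$ and all $u,w\in N[v]$,
$$|\pi(u)-\pi(v)|<\tfrac12\quad\Longrightarrow\quad|\pi(u)-\pi(w)|\le1.\tag{3}$$
Let $A$ be the set containing $v$, and let $v\in C_i$. Then $y-2\le l_i\le y+1$. So the groups $C_{i-2},\dots,C_{i+2}$ exist, and $l_{i-2},\dots,l_{i+1}$ lie in $[y-6,y+6]$. Thus $\delta_{i-2},\dots,\delta_{i+1}\le\frac14$.

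Every $x\in N[v]$ lies in a group $C_j$ with $|j-i|\le1$, and $N[x]\subseteq A$. By $(*)$ for the set $\{x\}$, the vertex $x$ has a neighbor outside $C_j$.

* If $x$ has a neighbor in $C_{j+1}$, we call it *upper*. Then $\pi(x)\ge l_{j+1}-1\ge l_j+\frac34$.
* If $x$ has a neighbor in $C_{j-1}$, we call it *lower*. Then $\pi(x)\le l_{j-1}+2\le l_j+\frac14$.

So $x$ has exactly one of the two types.

Now let $|\pi(u)-\pi(v)|<\frac12$. Heights in $C_{i\pm1}$ differ from $\pi(v)$ by at least $\frac34$, so $u\in C_i$. By the two bounds above, $u$ has the same type as $v$. If $w\in C_i$, then (3) is clear. Let $w\in C_{i+1}$. The edge $vw$ shows that $w$ is lower and that $v$, and hence $u$, is upper. Thus $N[\{u,w\}]\subseteq C_i\cup C_{i+1}$. By $(*)$ the set $\{u,w\}$ is not independent, and (3) follows. The case $w\in C_{i-1}$ is the same with the types exchanged.

*Step 4: The pair $\{p,q\}$.* Let $\lambda$ and $\mu$ be the least and the largest height in $N[\{p,q\}]$. The set $\{p,q\}$ is independent. So by $(*)$ there are $v\in\{p,q\}$ and $u\in N[v]$ with
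$$\lambda+1<\pi(u)<\mu-1.\tag{4}$$
Since $\lambda\ge\pi(v)-\frac32$ and $\mu\le\pi(v)+\frac32$, we have $|\pi(u)-\pi(v)|<\frac12$. By (3), neither $\lambda$ nor $\mu$ is attained in $N[v]$. So both are attained in the closed neighborhood of the other vertex of $\{p,q\}$. This gives $\mu-\lambda\le2$, contradicting (4). □

*Proof of Theorem 3.* We solve the threshold task with $\alpha=9(T+3)^2$. Call an independent set $I\subseteq Q$ with $1\le|I|\le T+1$ *reducible* if $N_Q[I]$, sorted by one of the coordinates, can be cut into at most $|I|$ consecutive blocks that are $\alpha$-clusters. This can be tested greedily. Since $T$ is a constant, we can find a reducible set in polynomial time if there is one.

Start with $Q=P$. While there is a reducible set $I$, output its blocks and delete $N_Q[I]$ from $Q$. By Lemma 11, we output at most $\kappa(P)-\kappa(Q)$ clusters. We show that the final set $Q$ is $L$-narrow for $L=2Th$. Then Lemma 10 completes the cover.

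First, every $p\in Q$ has a coordinate below 1. Otherwise, Lemma 5 with $a\ge\frac12$ and $b=1$ shows that $N_Q[p]$ is a 16-cluster, and $\{p\}$ is reducible.

Consider a component of $G[Q]$ that violates (ii). Since $d-1=2$, it contains a point $p$ with $\sqrt{p_i}>L$ for all indices except possibly one, say $i=1$. If every vertex of the component is within $L$ edges of $p$, then the component lies in a cube of side $L$, and (i) holds.

Otherwise, there is a shortest path with $L$ edges that starts at $p$. Every point $q$ within three edges of this path satisfies
$$\sqrt{q_i}>L-\tfrac12(L+3)\ge T+3\qquad\text{for all }i\ne1.\tag{5}$$
Hence the first coordinates along the path lie in $[1/\tau_h,1]$. Give each $q\in Q$ the height $\pi(q_1)$ from Lemma 13. By Lemma 5, the heights of the path lie in an interval of length $h$.

Apply Lemma 14 to $G[Q]$, and let $I$ be the resulting set. Any two points of $N_Q[I]$ are at most $2T+6$ edges apart, so their distance is at most $T+3$. By (5) and Lemma 5, each coordinate $i\ne1$ of $N_Q[I]$ ranges over an interval of width at most $9(T+3)^2=\alpha$. The first coordinates are covered by $|I|$ intervals of width at most 1. So $I$ is reducible, a contradiction. □

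## 5 Discussion

We have determined the approximability of the Kullback-Leibler $k$-diameter problem in every fixed dimension, up to a factor that depends only on the dimension. For positive inputs the proofs use the divergence only through Lemma 4. They therefore apply equally to the Jeffreys divergence $\mathrm D_{\mathrm{KL}}(p,q)+\mathrm D_{\mathrm{KL}}(q,p)$.

The results are asymptotic. Our constants are very large, and so is the degree of the running time in Theorem 3. It remains open what the best constants for $d=2$ and $d=3$ are, and in particular whether the Euclidean factor 4 can be achieved in the plane.

A second question concerns the discrete $k$-center problem, in which the centers must be input points. For the Kullback-Leibler divergence in unbounded dimension, it has no constant factor approximation unless $\mathcal P=\mathcal{NP}$ [6]. Its objective uses only one direction of the divergence, so Lemma 4 does not apply, and we do not know its threshold in fixed dimension. Finally, the tower in Lemma 5 reflects the logarithmic singularity of the gradient of $x\ln x$. It would be interesting to know which thresholds arise from other Bregman divergences.
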